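\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ov}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Overlap-Optimality of Prognostic Scores:\\ A Dichotomy in the Outcome Link and a Sharp Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak overlap between treatment groups can be mitigated by adjusting for a \emph{deconfounding score}, a representation of the covariates that leaves the causal estimand unchanged. \citet{clivio} proved that prognostic scores have the best overlap in a family of one-dimensional linear deconfounding scores, under Gaussian covariates and regular generalized linear models. We compare the prognostic score with all measurable representations that deconfound a generalized linear outcome model whatever its intercept and scale. If the outcome link is not a polynomial, the prognostic score is optimal, for every $f$-divergence, with no model for the covariates or the treatment. If the link is a polynomial of degree $k$, then under mild conditions it is optimal only when its own density ratio is a polynomial of degree at most $k$. Our main result determines the optimal overlap in this second case, for large $k$ and strongly log-concave designs: it is the overlap integral of the prognostic score restricted to the Mhaskar--Rakhmanov--Saff interval of the treated distribution. For Gaussian groups whose prognostic scores are $a\to\infty$ standard deviations apart, the ratio of the optimal to the prognostic overlap divergence is $\Phi(\sqrt{2k}-a)+o(1)$, so optimality sets in at degree $a^2/2$.
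\end{abstract}

\section{INTRODUCTION}

The variance of a treatment effect estimator depends on how well the adjustment variables separate treated units from controls. One would therefore like to discard as much of that separation as identification allows. \citet{clivio} formalize this goal as the minimization of an \emph{overlap divergence} over \emph{deconfounding scores}. Their main result (Theorem 4.5) concerns Gaussian covariates $X$, an outcome model $m(\alpha'X)$ and a treatment model $h(\beta'X)$. Under regularity conditions on $h$, the prognostic score $\alpha'X$ minimizes the overlap divergence in a family $\D_{\alpha,\beta}$ of scalar linear scores indexed by a hyperbola.

That theorem does not say whether a nonlinear or multivariate score can do better, or what happens for other covariate distributions. To address both questions, we let every measurable representation compete, provided that it remains a deconfounding score when the intercept and scale of the outcome model are changed. All scores in $\D_{\alpha,\beta}$ have this property. Our contributions are as follows.
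\begin{itemize}
\item For every non-polynomial outcome link of moderate growth, including the logistic, probit, exponential and ReLU links, \textbf{the prognostic score is optimal among all these representations}. For bounded links the covariate distribution is arbitrary (Theorem \ref{th:nonpoly}).
\item For polynomial links we give a necessary and sufficient condition for its optimality (Theorem \ref{th:poly}).
\item When that condition fails, we \textbf{compute the optimal overlap}. We prove matching upper and lower bounds as the degree grows, uniformly over a class of strongly log-concave designs (Theorem \ref{th:interval}).
\item In the two Gaussian designs of \citet{clivio}, we classify the pairs of links for which the prognostic score is optimal. We also obtain the strict form of their theorem with no regularity condition on $h$ (Theorem \ref{th:gauss}).
\item For logistic treatment models, we find a sharp transition in the degree when controls are Gaussian. When the population is Gaussian, the optimal overlap can stay bounded while that of the prognostic score grows exponentially (Section \ref{sec:examples}).
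\end{itemize}

\subsection{Related Work}

\paragraph{Efficient Adjustment.} Optimal adjustment sets in graphical models were found by \citet{rotnitzky} and \citet{henckel}; \citet{okubo} shows that the picture changes for effects on the treated. \citet{christgau} prove that the minimal outcome-sufficient representation is the most efficient outcome-sufficient one, and \citet{waagepetersen} extend this comparison to general linear functionals. The competitors in those two results retain the outcome regression. Ours, like those of \citet{clivio}, need retain neither the outcome regression nor the propensity score.

\paragraph{Balancing Weights and Pooling.} A deconfounding score induces nonnegative weights that balance the outcome model, so our problem is related to minimum-variance balancing \citep{zubizarreta}. \citet{brunssmith} show that optimal signed weights belong to the outcome class up to an affine map, and note that exact balance on a distribution-defining class forces the density ratio. Most weights are not induced by any representation, so these results give no upper bounds here. We construct representations by pooling covariate values. Convexification by mixing and tests based on pooling two states are familiar from information design \citep{rayo,kamenica} and backward martingale transport \citep{kramkov}.

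\paragraph{Approximation Theory.} The special role of polynomial links is the one known from universal approximation \citep{hornik,leshno}. The analytic step in Theorem \ref{th:nonpoly} is a version of the noncompact results of \citet{cuchiero} and \citet{neufeld}, which rest on Wiener's Tauberian theorem; we include a proof for completeness. Theorem \ref{th:interval} uses the potential theory of weighted polynomials \citep{mhaskar,safftotik,levin}, including the standard device of discretizing an equilibrium measure. Controlling a measure with given moments through polynomial minorants goes back to Chebyshev, Markov and Stieltjes; see \citet{klivans} for a modern use.

\section{PRELIMINARIES}

We observe covariates $X\in\R^d$, a binary treatment $T$ and an outcome $Y$ with law $P$. Write $P^j=P(\cdot\mid T=j)$, with expectation $\E_j$, and $e(X)=P(T=1\mid X)$. The estimand is $\tau=\E_1[Y(1)-Y(0)]$. We keep the standing conditions of \citet{clivio}.

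\begin{assumption}\label{ass:standing}
We have $0<P(T=1)<1$, $(Y(0),Y(1))\perp T\mid X$ and $\E Y^2<\infty$. The density ratio $r=(dP^1_X/dP^0_X)(X)$ exists and $\E_0r^2<\infty$.
\end{assumption}

A \emph{representation} $\phi=\phi(X)$ is any measurable function of $X$ with values in a standard Borel space. Its density ratio and its overlap divergence are
\[
W_\phi=\E_0[r\mid\phi],\qquad \Ov(\phi)=\E_0W_\phi^2=1+\chi^2(P^1_\phi\,\|\,P^0_\phi).
\]
Adjusting for $\phi$ yields $\tau_\phi=\E_1Y-\E_1\E_0[Y\mid\phi]$, and $\phi$ is a deconfounding score if $\tau_\phi=\tau$.

We fix a real-valued measurable function $U$ of $X$, which need not be linear, and study outcome models $\E_0[Y\mid X]=g(U)$. Thus $U$ is a prognostic score \citep{hansen}. Define
\[
w(U)=\E_0[r\mid U],\qquad v(U)=\E_0\big[(r-w(U))_+\mid U\big].
\]
The ratio $v/w$ is the total variation distance between the treated and control laws of $X$ given $U$. It measures the selection that the prognostic score leaves unexplained. Finally, $\Pi_k$ is the space of real polynomials of degree at most $k$, and $\varphi,\Phi$ are the standard normal density and distribution function.

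\section{DECONFOUNDING SCORES FOR AN OUTCOME LINK}

\subsection{The Class of Competitors}

Under the outcome model $g(U)$, the tower property gives
\begin{equation}\label{eq:bias}
\tau_\phi-\tau=B(\phi,g):=\E_0[(r-W_\phi)g(U)]=\E_0[(w(U)-W_\phi)g(U)].
\end{equation}
For a link $m:\R\to\R$, let
\[
\D(m)=\{\phi:\ B(\phi,m(c+t\,\cdot))=0\text{ for all }c\in\R,\ t>0\}.
\]
A score in $\D(m)$ may be tailored to $m$, to $U$ and to the law of $(X,T)$. It only has to work for every intercept and scale. The class contains $U$, all balancing scores and, by Theorem 4.4 of \citet{clivio}, the family $\D_{\alpha,\beta}$ in their designs. For the identity link it is the class of all deconfounding scores.

If $m$ is a polynomial of degree $k\ge1$, the functions $m(c+t\,\cdot)$ span $\Pi_k$. We then write
\[
\D_k=\D(m)=\{\phi:\ B(\phi,q)=0\text{ for all }q\in\Pi_k\},\qquad \Ov_k^*=\inf_{\phi\in\D_k}\Ov(\phi).
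\]
Clearly $1\le\Ov_1^*\le\Ov_2^*\le\dots\le\Ov(U)$. Expanding a square and using \eqref{eq:bias} gives, for every $\phi$,
\begin{equation}\label{eq:pyth}
\Ov(\phi)-\Ov(U)=\E_0\big[(W_\phi-w(U))^2\big]-2B(\phi,w).
\end{equation}

\subsection{Constructing Exact Scores}

Membership of $\D_k$ imposes $k$ exact equations. The next lemma replaces them with a sign condition that can be checked for one polynomial at a time. It also lets us work with \emph{randomized} representations, which are functions of $X$ and of independent noise. Proofs of all results are in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:mix}
Suppose that $P^0_X$ is atomless and $\E_0U^{2k}<\infty$.
\begin{enumerate}
\item The vectors $(\Ov(\phi),B(\phi,u),\dots,B(\phi,u^k))$ of finite-valued, nonrandomized representations form a convex set $\mathcal A$. Its closure contains the vector of every randomized representation.
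\item Suppose that for each nonconstant $q\in\Pi_k$, some randomized $\phi$ has $\Ov(\phi)<M$ and $B(\phi,q)>0$. Then some finite-valued, nonrandomized $\phi\in\D_k$ has $\Ov(\phi)<M$.
\end{enumerate}
\end{lemma}

\section{MINIMIZING THE OVERLAP DIVERGENCE}

\subsection{Non-Polynomial Links: Prognostic Scores Are Optimal}

\begin{theorem}\label{th:nonpoly}
Let $m$ be a Borel function that is not almost everywhere equal to a polynomial. Assume that
\begin{itemize}
\item[(a)] $|m(z)|\le C(1+|z|)^p$ and $\E_0|U|^{2p}<\infty$ for some $C,p\ge0$; or
\item[(b)] $|m(z)|\le C\exp(C|z|)$ for some $C$, and $\E_0\exp(\lambda|U|)<\infty$ for all $\lambda$.
\end{itemize}
Then every $\phi\in\D(m)$ satisfies $\E_0[W_\phi\mid U]=w(U)$. Consequently $\E_0f(W_\phi)\ge\E_0f(w(U))$ for every convex $f$, and
\[
\Ov(\phi)=\Ov(U)+\E_0\big[(W_\phi-w(U))^2\big].
\]
\end{theorem}

The minimizers in $\D(m)$ are thus exactly the scores that induce the same weights as $U$. For a bounded link we may take $p=0$, and nothing is assumed about $(X,T)$ beyond Assumption \ref{ass:standing}.

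\subsection{Polynomial Links: The Optimal Overlap}

For polynomial links the conclusion is typically the opposite.

\begin{theorem}\label{th:poly}
Let $k\ge1$. Suppose that $P^0_U$ is atomless with support $\R$, that $\E_0U^{2k}<\infty$, that $w$ is continuously differentiable, and that $v(U)>0$ $P^0$-almost surely. Then $\Ov_k^*=\Ov(U)$ if and only if $w\in\Pi_k$.
\end{theorem}

To find the size of the gap, we need some regularity of the law of $U$.

\begin{assumption}\label{ass:curv}
Under $P^0$ and $P^1$, $U$ has all moments and positive $C^2$ densities $p_0$ and $p_1=\exp(-Q)$. For some $\kappa\ge1$, $\kappa^{-1}\le Q''\le\kappa$ and $|(\log p_0)''|\le\kappa$.
\end{assumption}

Put $G=p_1^2/p_0$, so that $\Ov(U)=\int_\R G$. For $t>0$, the \emph{Mhaskar--Rakhmanov--Saff interval} $I_t=[\bar u_t-L_t,\bar u_t+L_t]$ is the unique interval such that
\begin{equation}\label{eq:mrs}
\int_0^\pi Q'(\bar u_t+L_t\cos\omega)\,d\omega=0,\qquad
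\frac{L_t}{\pi}\int_0^\pi\cos\omega\;Q'(\bar u_t+L_t\cos\omega)\,d\omega=t.
\end{equation}
It depends only on the treated law. For $p_1=\varphi(\cdot-a)$ it is $[a-\sqrt{2t},a+\sqrt{2t}]$. Write $I_t(x)=[\bar u_t-L_t-x,\bar u_t+L_t+x]$.

\begin{theorem}\label{th:interval}
Let Assumption \ref{ass:curv} hold. There are $k_0$ and $C$, depending only on $\kappa$, such that the following holds for $k\ge k_0$, with $\eps=k^{-1/30}$ and $\Lambda=\exp(k^{1/6})$.
\begin{enumerate}
\item Every $\phi\in\D_k$ satisfies
\[
\Ov(\phi)\ge(1-C\eps)\int_{I_k(-2\eps)}G.
\]
\item If $|(\log w)'|\le\Lambda$ and $v/w\ge1/\Lambda$ on $I_k(1)$, then some finite-valued $\phi\in\D_k$ satisfies
\[
\Ov(\phi)\le(1+C\eps)\int_{I_k(2\eps)}G.
\]
\end{enumerate}
\end{theorem}

In words, \emph{the part of the prognostic overlap divergence inside $I_k$ is unavoidable, and the part outside $I_k$ can be removed with no bias}. The bounds are multiplicative and uniform. They remain informative when the design changes with $k$ and $\Ov_k^*/\Ov(U)$ is exponentially small. Appendix \ref{app:discussion} comments on the conditions in Item 2.

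\subsection{Gaussian Designs: A Classification of Links}

We return to the two designs of \citet{clivio}. Let $\alpha,\beta$ be unit vectors with $\rho=\alpha'\beta\in(-1,1)$, let $U=\alpha'X$, and let $h\ge0$ be measurable and not almost everywhere constant. We identify links that agree almost everywhere.

\begin{assumption}[Gaussian controls]\label{ass:g1}
$P^0_X=\mathcal N(0,I_d)$ and $r$ is proportional to $h(\beta'X)$.
\end{assumption}
\begin{assumption}[Gaussian population]\label{ass:g2}
$P_X=\mathcal N(0,I_d)$ and $e(X)=h(\beta'X)$, with $h<1$.
\end{assumption}

\begin{theorem}\label{th:gauss}
Let Assumption \ref{ass:g1} or \ref{ass:g2} hold.
\begin{enumerate}
\item Over unit vectors $\gamma$, $\Ov(\gamma'X)$ is a strictly increasing function of $|\beta'\gamma|$.
\item Let $\rho\ne0$, and let $m$ be nonconstant with $|m(z)|\le C\exp(C|z|)$ for some $C$. Then $U$ minimizes $\Ov$ over $\D(m)$ if and only if either $m$ is not a polynomial, or Assumption \ref{ass:g1} holds and $m,h$ are polynomials with $\deg h\le\deg m$.
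\item Let $\rho\neq0$ and let Assumption \ref{ass:g1} hold with $h$ log-concave. With $k_0$ and $C$ depending only on $\rho$, every $k\ge k_0$ such that $\log\Ov(U)\le\exp(k^{1/6})$ satisfies
\[
(1-C\eps)\int_{I_k(-2\eps)}G\ \le\ \Ov_k^*\ \le\ (1+C\eps)\int_{I_k(2\eps)}G,\qquad \eps=k^{-1/30}.
\]
\end{enumerate}
\end{theorem}

Item 1 is the strict form of conclusion (A) in Theorem 4.5 of \citet{clivio}, from which they deduce their conclusions (B) and (C) by geometry. Their smoothness and growth conditions can therefore be dropped. Item 3 covers the exponential, indicator and ReLU treatment links. The case $\rho=0$ is trivial in Items 2 and 3, since then $\Ov(U)=1$.

\section{EXAMPLES}\label{sec:examples}

We evaluate Theorem \ref{th:interval} for two logistic propensity models, in which a parameter $s$ sets the strength of selection.

\subsection{Gaussian Controls: A Transition at Degree $a^2/2$}

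\begin{corollary}\label{cor:shift}
Let Assumption \ref{ass:g1} hold with $h(z)=\exp(sz)$, $s>0$, and fixed $\rho\ne0$. Put $a=s|\rho|$, so that $\Ov(U)=\exp(a^2)$. As $a\to\infty$,
\[
\sup_{k\ge1}\left|\frac{\Ov_k^*}{\Ov(U)}-\Phi\big(\sqrt{2k}-a\big)\right|\to0,
\]
and, uniformly over $k\ge(\log a)^6$,
\[
\log\Ov_k^*=a^2-\tfrac12\big(a-\sqrt{2k}\big)_+^2+o(a).
\]
\end{corollary}

The prognostic score is thus asymptotically optimal exactly when $(k-a^2/2)/a\to+\infty$. If $k/a^2$ converges to a limit below $1/2$, it loses a factor exponential in $a^2$.

\subsection{Gaussian Population: Bounded Overlap Under Arbitrarily Strong Selection}

\begin{corollary}\label{cor:logit}
Let Assumption \ref{ass:g2} hold with $h(z)=\mathrm{logit}^{-1}(sz)$ and $1/2<\rho^2<1$. There are $c,C>0$, depending only on $\rho$, such that for all $s\ge1$ and $k\ge1$,
\[
c\min(k,s^2)-C\le\log\Ov_k^*\le C\min(k,s^2),\qquad \log\Ov(U)\ge cs^2-C.
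\]
\end{corollary}

With $k=1$ and $\rho=0.75$, this is the simulation design of \citet{clivio} with zero propensity intercept. As selection strengthens, the overlap divergence of the prognostic score, and hence of every score in $\D_{\alpha,\beta}$, grows exponentially in $s^2$. That of the best deconfounding scores stays bounded.

\section{CONCLUSION}

The outcome link decides whether a prognostic score is overlap-optimal. Non-polynomial links make it optimal without Gaussianity, linear representations or a treatment model. Polynomial links generally do not, and the available gain is the part of the overlap integral outside an explicit interval.

Three limitations remain. First, these are population results. The scores that improve on $U$ depend on the law of $(X,T)$, and we do not study their estimation. Second, we optimize the overlap divergence, which is only one component of the efficiency bound. Third, Theorem \ref{th:interval} is asymptotic in the degree. We have not optimized $k_0$ or the exponent $1/30$, and the theorem does not give the exact value of $\Ov_k^*$ for small $k$.

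\appendix
\section{PROOFS}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:mix}}

\paragraph{Item 1.} Choose between two representations with an independent coin, and report the coin together with the chosen representation. This averages $\Ov$ and each bias. The vectors of finite-valued randomized representations therefore form a convex set.

The vector of such a representation is determined by the numbers $\E_0[F\,1\{\phi=j\}]$ for $F\in\{r,1,U,\dots,U^k\}$. The theorem of \citet{dww} states that, given finitely many integrable functions on an atomless space, a randomized finite partition can be replaced by a measurable partition with the same integrals on each cell. Hence this convex set equals $\mathcal A$.

For a general randomized $\phi$, take increasing finite partitions that generate $\sigma(\phi)$. By martingale convergence their density ratios converge to $W_\phi$ in $L^2(P^0)$, so their vectors converge to that of $\phi$.

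\paragraph{Item 2.} The set $\{b:(o,b)\in\mathcal A\text{ for some }o<M\}\subset\R^k$ is nonempty and convex. If it missed the origin, a nonzero linear functional would be nonpositive on it. There would then be a nonconstant $q\in\Pi_k$ with $B(\phi,q)\le0$ for all finite-valued $\phi$ such that $\Ov(\phi)<M$. By Item 1 this extends to randomized $\phi$, contrary to the hypothesis. \qed

\subsection{Proof of Theorem \ref{th:nonpoly}}

Let $\nu(du)=(\E_0[W_\phi\mid U=u]-w(u))P^0_U(du)$. By Cauchy--Schwarz, $|\nu|$ has a finite $p$th moment in case (a) and all exponential moments in case (b). By \eqref{eq:bias},
\begin{equation}\label{eq:annih}
\int m(c+tu)\,\nu(du)=0\qquad(c\in\R,\ t>0).
\end{equation}
It suffices to show that $\nu=0$. Jensen's inequality and \eqref{eq:pyth} then give the other claims.

\paragraph{Case (a).} Let $\nu_t$ be the image of $\nu$ under $u\mapsto-tu$, so that $m*\nu_t=0$. We claim that the Fourier transform $\hat\nu_t$ vanishes on the support of the tempered distribution $\hat m$.

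Suppose that $\hat\nu_t(\xi)\neq0$. After modulating $m$ and $\nu_t$ and normalizing, we may take $\xi=0$ and $\nu_t(\R)=1$. Let $\chi$ be a Schwartz function with $\hat\chi=1$ near $0$. Put $\chi_R=R^{-1}\chi(\cdot/R)$ and $g=\chi_R-\chi_R*\nu_t$. By dominated convergence, for large $R$,
\[
\int|g(z)|(1+|z|/R)^p\,dz\le\iint|\chi(z)-\chi(z-u/R)|(1+|z|)^p\,dz\,|\nu_t|(du)\le\tfrac12.
\]
Let $\psi$ be a Schwartz function with $\hat\psi$ supported where $\hat\chi_R=1$. Then $F=m*\psi$ satisfies $F=F*\chi_R=F*g$. The finite quantity $\sup_z|F(z)|(1+|z|/R)^{-p}$ is thus at most half of itself, so $F=0$. Hence $\hat m$ vanishes near $\xi$, which proves the claim.

Since $m$ is not a polynomial, the support of $\hat m$ contains some $\xi\neq0$. Therefore $\hat\nu(-t\xi)=0$ for all $t>0$. As $\nu$ is real and $\hat\nu$ is continuous, $\nu=0$.

\paragraph{Case (b).} For $\psi\in C_c^\infty$, \eqref{eq:annih} also holds for $m*\psi$, whose derivatives grow at most exponentially. Differentiating $j\ge0$ times in $t$ and letting $t\downarrow0$ gives $(m*\psi)^{(j)}(c)\int u^j\nu(du)=0$. The $j$th distributional derivative of $m$ is nonzero, so the first factor is nonzero for some $\psi$ and $c$. All moments of $\nu$ vanish, and $\hat\nu$ is entire, so $\nu=0$. \qed

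\subsection{Proof of Theorem \ref{th:poly}}\label{app:poly}

\paragraph{Preliminary: A Pooling Move.} This construction is used again for Theorem \ref{th:interval}. Let $\theta\neq0$. Let $J_1,J_2$ be disjoint bounded Borel sets of positive $P^0_U$-measure, with $v\ge|\theta|$ on $J=J_1\cup J_2$. Write $\langle g\rangle_i=\E_0[g(U)\mid U\in J_i]$ and $\lambda_i=1\{U\in J_i\}/P^0(U\in J_i)$. On $\{U\in J\}$ define
\[
S=\frac{\theta}{v(U)}\Big(1\{r>w(U)\}-P^0(r>w(U)\mid U)\Big),
\]
so that $|S|\le1$, $\E_0[S\mid U]=0$ and $\E_0[rS\mid U]=\theta$.

Let $\phi_0$ be a function of $U$ that equals $U$ on $\{U\in J\}$ and takes no value in $J$ elsewhere. Fix $0<\zeta\le\frac14\min_iP^0(U\in J_i)$. Let $\phi$ be a new symbol $\star$ with probability $\zeta\{\lambda_1(1+S)+\lambda_2(1-S)\}\le\frac12$, and $\phi_0$ otherwise. Direct computation gives
\begin{equation}\label{eq:moveW}
W_\phi=\bar w:=\frac{\langle w\rangle_1+\langle w\rangle_2}2\ \text{ on }\{\phi=\star\},\qquad
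|W_\phi-w(U)|=\frac{\zeta\lambda_i|\theta|}{1-\zeta\lambda_i}\ \text{ on }\{\phi\neq\star,\ U\in J_i\},
\end{equation}
and $W_\phi=W_{\phi_0}$ on $\{U\notin J\}$. Values of $\phi$ that determine $U$ contribute nothing to the bias. Hence
\begin{equation}\label{eq:moveB}
B(\phi,g)-B(\phi_0,g)=\zeta\Big\{\theta\big(\langle g\rangle_1-\langle g\rangle_2\big)+\sum_{i=1}^2\langle g\,(w-\bar w)\rangle_i\Big\}.
\end{equation}

\paragraph{Sufficiency.} If $w\in\Pi_k$, then $B(\phi,w)=0$ on $\D_k$, and \eqref{eq:pyth} gives $\Ov(\phi)\ge\Ov(U)$.

\paragraph{Necessity.} Suppose that $\Ov_k^*=\Ov(U)$. Then $\mathcal A$ is disjoint from the ray $\{(o,0):o<\Ov(U)\}$. Separating these convex sets gives $\lambda_0\ge0$ and $q\in\Pi_k$ with $q(0)=0$, not both zero, such that
\[
\lambda_0(\Ov(\phi)-\Ov(U))+2B(\phi,q)\ge0.
\]
By Lemma \ref{lem:mix} this holds for every randomized $\phi$. With $g=\lambda_0w-q$, \eqref{eq:pyth} turns it into
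\[
2B(\phi,g)\le\lambda_0\,\E_0\big[(W_\phi-w(U))^2\big].
\]
Fix $\theta_0>0$, and let $\Sigma$ be the support of the restriction of $P^0_U$ to $\{v\ge\theta_0\}$. For distinct $u_1,u_2\in\Sigma$, apply the move to $\phi_0=U$, with $\theta=\pm\theta_0$ and with $J_i$ the intersection of $\{v\ge\theta_0\}$ and a small interval around $u_i$. Divide by $\zeta$, let $\zeta\to0$, and then shrink the intervals. By \eqref{eq:moveW} and \eqref{eq:moveB},
\[
\big(g(u_1)-g(u_2)\big)\big(\pm2\theta_0+w(u_1)-w(u_2)\big)\le\tfrac12\lambda_0\big(w(u_1)-w(u_2)\big)^2.
\]
The set $\Sigma$ has no isolated points because $P^0_U$ is atomless. Dividing by $|u_1-u_2|$ and letting $u_2\to u_1$ gives $g'=0$ on $\Sigma$. The union of these sets over $\theta_0>0$ has full measure and is therefore dense, so $g$ is constant. If $\lambda_0=0$, then $q=0$, which is excluded. Thus $w=(q+g)/\lambda_0\in\Pi_k$. \qed

\subsection{Proof of Theorem \ref{th:interval}}

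\paragraph{Plan of the Proof.} Inside $I_k$, functions $qp_1$ with $q\in\Pi_k$ approximate narrow bumps from below. This forces nonnegative balancing weights to be locally at least $w$, up to a small error. Outside $I_k$, all such functions are tiny. We can therefore pool the tails and cancel the resulting bias with the move of Appendix \ref{app:poly}.

Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $\kappa$, and $k$ is large in terms of $\kappa$.

\subsubsection{Weighted Polynomials}

Write $I_t=[u_t^-,u_t^+]$, and let $u_0$ be the minimizer of $Q$. Define
\[
H_t(x)=\frac1\pi\int_{I_t}\frac{Q'(x)-Q'(z)}{x-z}\,\frac{dz}{\sqrt{(z-u_t^-)(u_t^+-z)}}\in[\kappa^{-1},\kappa].
\]
We use the classical description of the equilibrium measure of a convex external field (\citealp[Chapter IV]{safftotik}; \citealp[Chapter 2]{levin}). The measure $\mu_t$ on $I_t$ with density
\begin{equation}\label{eq:density}
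\pi^{-1}H_t(x)\sqrt{(x-u_t^-)(u_t^+-x)}
\end{equation}
has mass $t$. Its potential $V_t(x)=\int\log|x-z|\,\mu_t(dz)$ is continuous on $\mathbb C$, and $V_t-Q$ is constant on $I_t$. Outside $I_t$, its Cauchy transform is given by
\begin{equation}\label{eq:outside}
V_t'(x)=Q'(x)-H_t(x)\sqrt{(x-u_t^-)(x-u_t^+)}\qquad(x>u_t^+),
\end{equation}
with the opposite sign of the root for $x<u_t^-$. In particular $V_t-Q$ is maximal on $I_t$. Letting $x\downarrow u_t^+$ gives $Q'(u_t^+)=\int(u_t^+-z)^{-1}\mu_t(dz)$.

\paragraph{The Endpoints.} Let $\langle\cdot\rangle$ denote the average over $\omega\in[0,\pi]$, with $Q''$ evaluated at $\bar u_t+L_t\cos\omega$. Integrating \eqref{eq:mrs} by parts gives $t=L_t^2\langle Q''\sin^2\omega\rangle$, so $L_t\asymp\sqrt t$. Implicit differentiation of \eqref{eq:mrs} gives
\[
\pm\frac{du_t^\pm}{dt}=\frac1{L_t\langle(1\pm\cos\omega)Q''\rangle}\asymp t^{-1/2}.
\]
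Each $I_t$ contains $u_0$. The intervals thus grow continuously from $\{u_0\}$, and
\begin{equation}\label{eq:ends}
|u_k^\pm-u_0|\asymp\sqrt k,\qquad |u_k^\pm-u_t^\pm|\le C(k-t)/\sqrt k\quad(0<t\le k).
\end{equation}
Hence $|Q'|\le C\sqrt k$ on $I_k(1)$, and $|Q'|\ge c\sqrt k$ outside $I_k$.

\paragraph{The Range Inequality.} For $q\in\Pi_k$, the function $\log|q|-V_k$ is subharmonic on $\mathbb C\setminus I_k$ and bounded above at infinity. The maximum principle and \eqref{eq:outside} give, for all real $x$,
\begin{equation}\label{eq:range}
|q(x)|p_1(x)\le\exp\big(-ck^{1/4}\mathrm{dist}(x,I_k)^{3/2}\big)\max_{I_k}|q|p_1.
\end{equation}
Since $k^{1/4}\eps^{3/2}=k^{1/5}$, integration yields
\begin{equation}\label{eq:tail}
\int_{\R\setminus I_k(\eps)}|q|p_1\le C\exp(-ck^{1/5})\max_{I_k}|q|p_1.
\end{equation}

\subsubsection{Polynomial Minorants}

Fix $\psi\in C_c^\infty(-1,1)$ with $\int(1-\xi^2)\psi(\xi)^2d\xi=1$. Put $\delta=k^{-1/5}$ and
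\[
K(\delta\xi)=\delta^{-1}\big\{(1-\xi^2)\psi(\xi)^2+\eps\big\}1\{|\xi|\le1\},\qquad\text{so that}\quad\int K=1+2\eps.
\]

\begin{lemma}\label{lem:minorant}
For each $y\in I_k(-\eps)\setminus\{u_0\}$, there is $q\in\Pi_k$ such that $\int qp_1\ge1-C\eps$ and $q(x)p_1(x)\le(1+C\eps)K(x-y)$ for all $x\in\R$.
\end{lemma}

\begin{proof}
By symmetry assume $y>u_0$. Then $y=u_t^+$ for some $t\in(0,k)$. We spend degree $t$ on flattening $p_1$ near $y$, and the remaining degree on localizing there.

\emph{Step 1: flattening.} For $1\le j\le\lfloor t/2\rfloor$, define $z_j\in I_t$ by $\mu_t[z_j,y]=2j$. Let $\tilde\mu$ put mass $2$ at each $z_j$, and set
\[
q_1(x)=\prod_j(x-z_j)^2,\qquad \Psi(x)=\frac{q_1(x)p_1(x)}{q_1(y)p_1(y)}.
\]
We claim that
\begin{equation}\label{eq:flat}
\Psi\le k^C\ \text{ on }I_k(1),\qquad|\Psi-1|\le C\eps\ \text{ on }[y-\delta,y+\delta].
\end{equation}
By \eqref{eq:density}, the density of $\mu_t$ at $z$ is at most $Ck^{1/4}\sqrt{y-z}\le C\sqrt k$. It follows that
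\begin{equation}\label{eq:zeros}
y-z_j\ge c_1j^{2/3}k^{-1/6}
\end{equation}
for some $c_1=c_1(\kappa)>0$. Also $|(\mu_t-\tilde\mu)[z,y]|\le2$ for all $z$. Integration by parts therefore gives, for Lipschitz $F$,
\begin{equation}\label{eq:disc}
\Big|\int F\,d(\mu_t-\tilde\mu)\Big|\le2\max_{I_t}|F|+2\int_{I_t}|F'|.
\end{equation}

For $x\in I_k(1)$, take $F(z)=\log\max(|x-z|,1/k)$. The right side of \eqref{eq:disc} is at most $C\log k$, and the density bound gives $0\le\int F\,d\mu_t-V_t(x)\le C$. Thus $\log q_1(x)\le V_t(x)+C\log k$. When $x=y$, the truncation is inactive at each $z_j$ by \eqref{eq:zeros}, so $\log q_1(y)\ge V_t(y)-C\log k$. Since $V_t-Q$ is maximal at $y$, the first part of \eqref{eq:flat} follows.

Next, $(\log\Psi)'(y)=\int(y-z)^{-1}(\tilde\mu-\mu_t)(dz)$. Replace the integrand by $F(z)=1/\max(y-z,c_1k^{-1/6})$. This leaves the $\tilde\mu$-integral unchanged, and changes the $\mu_t$-integral by at most $Ck^{1/4}k^{-1/12}$. Then \eqref{eq:disc} gives $|(\log\Psi)'(y)|\le Ck^{1/6}$. For $|x-y|\le\delta$, \eqref{eq:zeros} gives
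\[
|(\log\Psi)''(x)|\le\kappa+2\sum_j(x-z_j)^{-2}\le Ck^{1/3}.
\]
Since $k^{1/6}\delta=\eps$, Taylor's formula proves the second part of \eqref{eq:flat}.

\emph{Step 2: localizing.} Let $D=u_k^+-y\ge\eps$ and $n=\lfloor(k-t)/2\rfloor-1$. By \eqref{eq:ends}, $n\ge c\sqrt kD$. Parameterize $I_k(\eps)$ by $x=\bar u_k+(L_k+\eps)\cos\omega$, and put
\[
\xi=(x-y)/\delta,\qquad\Omega=k^{1/4}\sqrt D/\delta.
\]
Where $|\xi|\le1$, the point $x$ is within $3D$ of the right endpoint of $I_k(\eps)$, so $|d\xi/d\omega|\le C\Omega$. Higher derivatives of $\xi$ are bounded by $C\sqrt k/\delta\le C\Omega^2$. By the chain rule, the $\ell$th derivative of the even periodic function $\omega\mapsto\psi(\xi)$ is at most $C_\ell\Omega^\ell$.

Jackson's theorem \citep[Chapter 7]{devore} approximates an even periodic function $f$ by an even trigonometric polynomial of degree $n$, with uniform error at most $C_\ell n^{-\ell}\|f^{(\ell)}\|_\infty$. Here $\Omega/n\le Ck^{-1/20}D^{-1/2}\le C\eps$. For each fixed $\ell$ we therefore obtain $q_2\in\Pi_n$ with
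\[
|q_2(x)-\psi(\xi)|\le C_\ell\,\eps^\ell\qquad(x\in I_k(\eps)).
\]

\emph{Step 3: the minorant.} Let
\[
q(x)=\frac{(1-\xi^2)\,q_2(x)^2\,q_1(x)}{\delta\,q_1(y)p_1(y)},\qquad\text{so that}\qquad qp_1=\delta^{-1}(1-\xi^2)q_2^2\Psi.
\]
Its degree is at most $2+2n+t\le k$. On $I_k(\eps)\cap\{|\xi|>1\}$, \eqref{eq:flat} gives $|q|p_1\le C_\ell k^C\eps^{2\ell}$, with $C$ independent of $\ell$. Choose $\ell=\ell(\kappa)\ge2$ so that this is at most $1/k$ for large $k$. On $\{|\xi|\le1\}$,
\[
qp_1=\delta^{-1}\big\{(1-\xi^2)\psi(\xi)^2+O(\eps^2)\big\}(1+O(\eps)).
\]
Since $q\le0$ on $\{|\xi|>1\}$, the pointwise bound follows. We also have $\max_{I_k}|q|p_1\le C/\delta$, so by \eqref{eq:tail} the complement of $I_k(\eps)$ contributes $O(\eps)$ to $\int qp_1$. Adding the three regions gives $\int qp_1\ge1-C\eps$.
\end{proof}

\subsubsection{Proof of Item 1}

Let $\phi\in\D_k$ and $f(u)=\E_0[W_\phi\mid U=u]/w(u)\ge0$. Then $\int qfp_1=\int qp_1$ for all $q\in\Pi_k$, and $\Ov(\phi)\ge\int f^2G$ by Jensen's inequality. Because $f\ge0$, Lemma \ref{lem:minorant} gives $\int K(x-y)f(x)dx\ge1-C\eps$ for almost every $y\in I_k(-\eps)$. By Cauchy--Schwarz,
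\[
\int K(x-y)f(x)^2G(x)\,dx\ge(1-C\eps)G_-(y),\qquad G_-(y):=\min_{|x-y|\le\delta}G(x).
\]
Integrating in $y$ gives $\Ov(\phi)\ge(1-C\eps)\int_{I_k(-\eps)}G_-$.

It remains to replace $G_-$ by $G$, whose slope may be large. Put $g=\log G$, so that $|g''|\le3\kappa$. Let $\Theta(y)=y-\delta\max(-1,\min(1,g'(y)))$. Taylor's formula gives
\[
\log G_-(y)\ge g(y)-\delta|g'(y)|-C\delta^2,\qquad g(\Theta(y))\le g(y)-\delta|g'(y)|+C\delta.
\]
Thus $G_-\ge(1-C\delta)\,G\circ\Theta$. The map $\Theta$ is increasing and Lipschitz, with $\Theta'\le1+3\kappa\delta$, and it moves points by at most $\delta\le\eps$. A change of variables gives $\int_{I_k(-\eps)}G_-\ge(1-C\delta)\int_{I_k(-2\eps)}G$. \qed

\subsubsection{Proof of Item 2}

Let $\Gamma=\int_{I_k(2\eps)}G$. On any subinterval of $I_k(1)$ of length $1/\Lambda$, each of $w,p_1,p_0,G$ varies by a bounded factor.

\paragraph{Pooling the Tails.} Let $b=u_k^++\eps$ and $A=\{u>b:w(u)\ge w(b)/3\}$, and define the analogous set to the left of $u_k^--\eps$. Let $\phi_0$ equal $U$, except that each of these two sets is collapsed to its own symbol. We treat the right tail; the left is symmetric.

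The set $A$ contains $(b,b+1/\Lambda]$. Since $Q'\ge c\sqrt k$ on $[b,\infty)$ and $\sqrt k\,\eps\gg\log\Lambda$,
\[
P^1(U>u)\le p_1(u)\quad(u\ge b),\qquad P^1(U>b+\eps)\le\Lambda^{-2}p_1(b).
\]
Let $A'=A\cap(b,b+\eps]$. Then $P^1_U(A')\ge cp_1(b)/\Lambda$, so $P^1_U(A)\le(1+C/\Lambda)P^1_U(A')$. By Cauchy--Schwarz, the pooled cell contributes
\[
\frac{P^1_U(A)^2}{P^0_U(A)}\le(1+C/\Lambda)\frac{P^1_U(A')^2}{P^0_U(A')}\le(1+C/\Lambda)\int_{A'}G
\]
to $\Ov(\phi_0)$. Unpooled points beyond $b+\eps$ contribute at most $w(b)P^1(U>b+\eps)\le\Lambda^{-2}G(b)\le C\Gamma/\Lambda$. Unpooled points of $I_k(2\eps)$ contribute their share of $\Gamma$. Hence
\begin{equation}\label{eq:baseO}
\Ov(\phi_0)\le(1+C/\Lambda)\Gamma.
\end{equation}

\paragraph{The Resulting Bias.} Fix a nonconstant $q\in\Pi_k$, scaled so that $\max_{I_k}|q'|p_1=1$. The weight of the pooled cell satisfies $w_A:=P^1_U(A)/P^0_U(A)\le C\Lambda w(b)$. Hence $|w-w_A|\le C\Lambda w$ on $A$. The contribution of this cell to $B(\phi_0,q)$ is at most, in absolute value,
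\[
\int_A|w-w_A|\,|q-q(b)|\,p_0\le C\Lambda\int_b^\infty|q'(u)|\,P^1(U>u)\,du\le C\Lambda\int_b^\infty|q'|p_1.
\]
Applying \eqref{eq:tail} to $q'$ gives
\begin{equation}\label{eq:baseB}
|B(\phi_0,q)|\le C\Lambda\exp(-ck^{1/5}).
\end{equation}

\paragraph{Making the Bias Positive.} Let $x_0\in I_k$ satisfy $|q'(x_0)|p_1(x_0)=1$. By \eqref{eq:range}, $|q'|\le C/p_1(x_0)$ on $[x_0,x_0+1/k]$. Markov's inequality for polynomials \citep[Chapter 4]{devore} then gives $|q''|\le Ck^3/p_1(x_0)$ there. Put $\eta=\Lambda^{-3}$. On $[x_0,x_0+3\eta]$ we have
\[
\tfrac12\le q'/q'(x_0)\le2,\qquad|w/w(x_0)-1|\le C\Lambda^{-2},\qquad v\ge w(x_0)/(2\Lambda).
\]
Apply the move of Appendix \ref{app:poly} to $\phi_0$, with
\[
J_1=[x_0,x_0+\eta],\quad J_2=[x_0+2\eta,x_0+3\eta],\quad|\theta|=\frac{w(x_0)}{2\Lambda},\quad\zeta=\tfrac14\min_iP^0_U(J_i)\asymp\eta\,p_0(x_0).
\]
Choose the sign of $\theta$ so that the first term inside the braces of \eqref{eq:moveB}, for $g=q$, is positive. That term is then at least $\eta w(x_0)/(4\Lambda p_1(x_0))$. The sum in \eqref{eq:moveB} is unchanged if $q$ is replaced by $q-q(x_0)$, so its absolute value is at most $C\eta w(x_0)/(\Lambda^2p_1(x_0))$. Since $wp_0=p_1$, the new representation $\phi$ satisfies
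\[
B(\phi,q)-B(\phi_0,q)\ge c\eta^2/\Lambda=c\Lambda^{-7}.
\]
As $\log\Lambda=k^{1/6}=o(k^{1/5})$, \eqref{eq:baseB} shows that $B(\phi,q)>0$.

By \eqref{eq:moveW}, $W_\phi\le Cw(x_0)$ on $\{U\in J\}$. The move thus adds at most $C\eta G(x_0)\le C\Gamma/\Lambda^2$ to \eqref{eq:baseO}. All constants are independent of $q$, so Lemma \ref{lem:mix} applies with $M=(1+C\eps)\Gamma$. \qed

\subsection{Proof of Theorem \ref{th:gauss}}\label{app:gauss}

Let $N$ be standard normal, and let $\M_\varrho h(u)=\E h(\varrho u+\sqrt{1-\varrho^2}N)$. The operator $\M_\varrho$ multiplies the $j$th Hermite coefficient by $\varrho^j$. In both designs $h\in L^2(\varphi)$.

\paragraph{Item 1.} Put $\varrho=|\beta'\gamma|$. As computed by \citet{clivio}, $\Ov(\gamma'X)$ is a fixed positive multiple of $\E f(\M_\varrho h(N))$. Here $f(x)=x^2$ under Assumption \ref{ass:g1}, and $f(x)=x^2/(1-x)$ under Assumption \ref{ass:g2}. Both functions are strictly convex, and the expectation is finite because $\Ov(X)<\infty$.

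For $0\le\varrho<\varrho'\le1$, we have $\M_\varrho h=\M_{\varrho/\varrho'}\M_{\varrho'}h$. The function $\M_{\varrho'}h$ is nonconstant, by its Hermite expansion, and $\M_{\varrho/\varrho'}$ has a strictly positive kernel. Jensen's inequality is therefore strict.

\paragraph{Item 2.} Theorem \ref{th:nonpoly} covers non-polynomial $m$. For polynomial $m$, we check the hypotheses of Theorem \ref{th:poly}. Put $h_1=h$, and put $h_0=1$ or $h_0=1-h$ in the two designs respectively. Then $p_j\propto\varphi\,\M_\rho h_j$ is positive and smooth, with all moments. Under $P^0$, the law of $\beta'X$ given $U$ is equivalent to Lebesgue measure. So $r$ is not conditionally constant, and $v>0$.

Under Assumption \ref{ass:g1}, $w\propto\M_\rho h$ belongs to $\Pi_k$ exactly when $h$ does. Under Assumption \ref{ass:g2}, $(w+c)(1-\M_\rho h)=c$ with $c=P(T=0)/P(T=1)$, and $\M_\rho h$ is entire. If $w$ were a polynomial, $w+c$ would have no complex zero. Then $w$, and hence $h$, would be constant, which is excluded.

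\paragraph{Two Facts on Log-Concave Links.} Suppose, in either design, that $h_0$ and $h_1$ are log-concave. Put $\bar\rho=\sqrt{1-\rho^2}$. Marginals of log-concave functions are log-concave \citep{brascamp}, so $\M_\rho h_j$ is log-concave and $-(\log p_j)''\ge1$. Each $p_j$ is also a location mixture of $\mathcal N(0,\bar\rho^2)$ densities, so $-(\log p_j)''\le\bar\rho^{-2}$. Thus Assumption \ref{ass:curv} holds with $\kappa=\bar\rho^{-2}$.

Next, let $Z=(\beta'X-\rho U)/\bar\rho$. Under $P^j$, its density given $U=u$ is $f_j(z)\propto\varphi(z)h_j(\rho u+\bar\rho z)$. A log-concave tilt of $\varphi$ has variance at most $1$ \citep{brascamp}. Differentiating the Gaussian kernel shows that the means of $f_1$ and $f_0$ differ by $\Delta=(\bar\rho/\rho)(\log w)'(u)$. If $z_*$ is the midpoint of these means, Cauchy--Schwarz gives
\[
\Delta^2\le\int|f_1-f_0|\int(z-z_*)^2(f_0+f_1)\le\frac{2v}{w}\Big(2+\frac{\Delta^2}2\Big).
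\]
Therefore
\begin{equation}\label{eq:tv}
v/w\ge\Delta^2/(4+\Delta^2).
\end{equation}

\paragraph{Item 3.} The lower bound is Item 1 of Theorem \ref{th:interval}. Since $p_1\ge c$ on $[u_0-1,u_0+1]$, we have $\Ov(U)\ge c\exp(u_0^2/2)$, and so $|u_0|\le C\sqrt\Lambda$. Hence $|(\log w)'(u)|=|u-Q'(u)|\le\Lambda$ on $I_k(1)$.

If $|(\log w)'|\ge1$ throughout $I_k(1)$, then \eqref{eq:tv} shows that Item 2 of Theorem \ref{th:interval} applies. Otherwise $|(\log w)'|<1$ somewhere in $I_k(1)$. As $\log w$ is concave with bounded second derivative, $(\log w)'\le C$ on $[u_k^+,\infty)$. It follows that $(\log G)'=(\log w)'-Q'\le-c\sqrt k$ there, and so
\[
\int_{u_k^++2\eps}^\infty G\le\exp(-c\sqrt k\,\eps)\,\Ov(U).
\]
The left tail is symmetric. In this case $U$ itself attains the upper bound. \qed

\subsection{Proof of Corollary \ref{cor:shift}}

Replacing $U$ by $-U$ if necessary, take $\rho>0$. Then $p_1=\varphi(\cdot-a)$, $(\log w)'=a$ and $G=\exp(a^2)\varphi(\cdot-2a)$. By \eqref{eq:tv}, both items of Theorem \ref{th:interval} apply when $a$ is large and $k\ge(\log a)^6$. With $y=\sqrt{2k}\pm2\eps$,
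\[
\int_{I_k(\pm2\eps)}G=\exp(a^2)\{\Phi(y-a)-\Phi(-y-a)\}.
\]
Over this range of $k$, $\eps\to0$ uniformly, which gives the first claim there. For smaller $k$, both $\Ov_k^*/\Ov(U)$ and $\Phi(\sqrt{2k}-a)$ tend to zero uniformly, by monotonicity in $k$.

For the second claim, use $\Phi(-y-a)\le\frac12\Phi(y-a)$ for $y\ge1$, together with $\log\Phi(-x)=-x_+^2/2+O(\log(2+x_+))$. The total error is $O(a\eps+\log a)=o(a)$. \qed

\subsection{Proof of Corollary \ref{cor:logit}}

Take $\rho>0$ and write $\bar e=\M_\rho h$. Both $h$ and $1-h$ are log-concave, so the two facts in Appendix \ref{app:gauss} apply. The function $\bar e$ is increasing, and $P(T=1)=\bar e(0)=\frac12$ by symmetry. Thus
\[
w=\frac{\bar e}{1-\bar e},\qquad G=\frac{2\varphi\,\bar e^2}{1-\bar e}.
\]
The derivative $\bar e'(0)=(\rho/\bar\rho)\E[N\,\mathrm{logit}^{-1}(s\bar\rho N)]$ lies in $[c,C]$ for all $s\ge1$. Together with the curvature bounds, this gives
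\[
|u_0|\le C,\qquad|(\log w)'(u)|\le C(1+|u|),\qquad\log G(u)\le C(1+u^2).
\]
By log-concavity, $\bar e'/\bar e\ge2\bar e'(0)$ on $(-\infty,0]$ and $\bar e'/(1-\bar e)\ge2\bar e'(0)$ on $[0,\infty)$. Hence $(\log w)'\ge c$ everywhere. By \eqref{eq:tv}, both items of Theorem \ref{th:interval} apply for $k\ge k_0(\rho)$, uniformly in $s\ge1$.

\paragraph{Upper Bound.} Item 2 gives $\log\Ov_k^*\le Ck$, which extends to $k<k_0$ by monotonicity. Moreover $\Ov_k^*\le\Ov(X)=\E_1\exp(s\beta'X)\le2\exp(s^2/2)$.

\paragraph{Lower Bound.} For $0\le\lambda\le s$, we have $1-h(z)\le\exp(-\lambda z)$, so $1-\bar e(u)\le\exp(-\lambda\rho u+\lambda^2\bar\rho^2/2)$. For $0\le u\le s\rho$, taking $\lambda=u/\rho$ yields
\[
G(u)\ge c\exp\Big(\Big(1-\frac1{2\rho^2}\Big)u^2\Big).
\]
For large $k$, $I_k(-2\eps)$ contains $[0,c\sqrt k]$. Item 1 then gives $\log\Ov_k^*\ge c\min(k,s^2)-C$. For bounded $k$ this follows from $\Ov_k^*\ge1$. Finally, $\Ov(U)\ge\Ov_k^*$ for every $k$, and we may take $k\ge s^2$. \qed

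\section{FURTHER DISCUSSION OF THE RESULTS}\label{app:discussion}

\subsection{Theorems \ref{th:poly} and \ref{th:interval}}

Some residual selection is needed to improve on $U$. Suppose that $r=w(U)$ with $w$ strictly increasing, so that $v=0$. Then $B(\phi,u)=\E_0\mathrm{Cov}_0(U,w(U)\mid\phi)$ vanishes only if $\phi$ determines $U$. In that case $\Ov_k^*=\Ov(U)$ for every $k$, whether or not $w$ is a polynomial. Item 2 of Theorem \ref{th:interval} shows that residual selection as weak as $\exp(-k^{1/6})$ already yields the full gain.

\subsection{Comparison with Balancing Weights}

The proof of Item 1 of Theorem \ref{th:interval} uses only that $W_\phi$ is nonnegative and balances $\Pi_k$. The two bounds therefore also hold for the smallest second moment of nonnegative weights that balance $k$ moments of $U$. Within the accuracy of these bounds, requiring the weights to come from a representation costs nothing.

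Nonnegativity itself has a large effect. In the setting of Corollary \ref{cor:shift}, the best signed weights are the $L^2(P^0)$ projection of $w$ on $\Pi_k$, whose second moment is $\sum_{j\le k}a^{2j}/j!$. This becomes comparable to $\exp(a^2)$ only near $k=a^2$, twice the threshold for deconfounding scores.

\end{document}
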